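# A Short Convergence Proof for Asynchronous Pipeline Analog In-memory Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. proved that stochastic gradient descent (SGD) on analog in-memory computing (AIMC) hardware keeps its $\mathcal O(K^{-1/2})$ rate, up to a hardware error floor, when it runs in an asynchronous pipeline (Analog-SGD-AP). Their proof uses six lemmas about the network and a weighted Lyapunov function. This paper gives a shorter, self-contained proof. Back-propagation is treated as a single Lipschitz map of the forward and backward weights, which replaces the six lemmas. The whole trajectory is treated as a single vector in a Hilbert space, where a delay is a contraction, so no Lyapunov function is needed. The assumptions, learning rate, leading term and error floor are unchanged. The higher-order term is smaller, and the bound holds for every number of iterations.

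## I. Introduction

An AIMC accelerator stores the weights of a deep neural network (DNN) as conductances. These are hard to copy, so a natural way to use several accelerators is to give each one a layer and stream the data through them. The resulting method differs from SGD in two ways.

**Asymmetric updates.** A conductance responds differently to upward and downward pulses. This biases each step, and the bias persists as the learning rate decreases [2], [3].

**Stale weights.** In an asynchronous pipeline, a layer changes between the forward and backward passes of a sample. The signal used for the update is then generally not a gradient at any weight.

The main theorem of Wu et al. [1, Theorem 2] shows that staleness adds only an $\mathcal O(1/K)$ term to the convergence bound, apart from an arbitrarily small inflation of the bias constant. This paper asks:

*How much of the layer-by-layer and step-by-step analysis does that theorem need?*

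### A. Main results

A proof has to handle three difficulties. **T1)** Errors pass through all $M$ layers in both directions. **T2)** The error of a step depends on earlier steps. **T3)** Staleness and analog bias interact through an absolute value. They are handled as follows.

**C1)** One closure property of bounded Lipschitz maps gives bounded gradients, smoothness and robustness to stale weights together (Lemma 1).

**C2)** All remaining estimates are made in one norm on trajectories. Staleness and bias each cost a triangle inequality, and expanding one square finishes the proof.

**C3)** The resulting Theorem 1 implies [1, Theorem 2], with an explicit remainder and no lower bound on $K$.

| | Proof in [1] | This paper |
|---|---|---|
| Network | six lemmas, with separate recursions for smoothness and delay | one lemma |
| Delay | weighted Lyapunov function | a shift does not increase the norm |
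| Analog bias | decomposition with the signs of the stale signal | triangle inequality |
| Explicit delay factor in the remainder | $M^3$ | $(M-1)^2$, or $M-1$ by Remark 2 |

*Table I. The two proofs. Both remainders also contain a depth-dependent network constant, compared in the Appendix.*

### B. Prior art

**Training on AIMC accelerators.** The error floor of Analog SGD was analyzed in [3], and general response functions were treated in [4]. We keep two devices from [1]: completing the square after removing the sampling noise, and splitting the error with weights $1+u$ and $1+1/u$. The first is close to the descent lemma for biased SGD in [5].

**Pipelines and delays.** Writing the pipeline signal as a function of two weight vectors is an idea of PipeMare [6], which studies stability on a quadratic model. Summing delay errors over the whole run is standard for asynchronous SGD [7]. Bounding operators in a sequence norm is the small-gain viewpoint of control theory; see [8] for its use in optimization. Recent work treats perturbed forward and backward passes through layerwise estimates [9], applies those estimates to pipelines [10], and analyzes weight stashing [11] and one-step mismatch [12]. These works do not model the analog bias, and we know of no proof of the theorem other than that in [1]. The contribution here is to combine the elementary tools above into a direct proof.

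## II. Analog Training with Model Parallelism

### A. Training problem and back-propagation

The goal is to minimize $f(W)=\mathbb E_\xi[f(W;\xi)]$ over $W=(W^{(1)},\dots,W^{(M)})\in\mathbb R^D$. Here $f(W;\xi)$ is the loss of an $M$-layer network on the sample $\xi=(x,y)$.

We run the forward pass with weights $V$:

$$
x^{(1)}=x,\qquad z^{(m)}=V^{(m)}x^{(m)},\qquad x^{(m+1)}=g^{(m)}(z^{(m)}).
$$

Thus $f(V;\xi)=\ell(x^{(M+1)},y)$. Let $J^{(m)}=\nabla g^{(m)}(z^{(m)})$ be the Jacobians, and let $e=\nabla_1\ell(x^{(M+1)},y)$ be the loss gradient, written as a row vector. A backward pass with weights $W$ returns $H(V,W;\xi)$, whose $m$-th block is the outer product

$$
H^{(m)}=\big(e\,J^{(M)}W^{(M)}J^{(M-1)}\cdots W^{(m+1)}J^{(m)}\big)\otimes x^{(m)}. \tag{1}
$$

By the chain rule, $H(W,W;\xi)=\nabla f(W;\xi)$.

### B. Non-ideal update in the asynchronous pipeline

When asked to add $U$ to $W$, the hardware produces $W+U-|U|\odot W/\tau$. Here $\tau>0$ is a device constant, and $|\cdot|$ and $\odot$ act entrywise.

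At iteration $k$, the backward pass uses the current weights $W_k$, and the forward pass uses

$$
V_k^{(m)}=W^{(m)}_{k-(M-m)}.
$$

The initial point $W_0$ is fixed, and $W_k=W_0$ for $k<0$. With independent samples $\xi_k$, the Analog-SGD-AP method of [1] is

$$
W_{k+1}=W_k-\alpha d_k,\qquad d_k=h_k+\frac{|h_k|\odot W_k}{\tau},\qquad h_k=H(V_k,W_k;\xi_k). \tag{2}
$$

## III. Convergence and Wall-clock Analysis

### A. Assumptions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The five assumptions are those of [1].

**Assumption 1 (Noise).** $\mathbb E\nabla f(W;\xi)=\nabla f(W)$ and $\mathbb E\|\nabla f(W;\xi)-\nabla f(W)\|^2\le\sigma^2$.

**Assumption 2 (Features).** Every input has $\|x\|=1$.

**Assumption 3 (Activations).** Each $g^{(m)}$ vanishes at $0$, is $L_{g,0}$-Lipschitz, and has an $L_{g,1}$-Lipschitz Jacobian.

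**Assumption 4 (Loss).** For each $y$, the function $\ell(\cdot,y)$ on the output space is at least $f^*$ and has an $L_{\ell,1}$-Lipschitz gradient.

**Assumption 5 (Saturation).** $\|W_k\|_\infty\le W_{\max,\infty}<\tau$ for $0\le k\le K$.

Put $\rho=W_{\max,\infty}/\tau$ and $\Delta=f(W_0)-f^*$. Let $W_{\max,2}$ bound the norms of the blocks of all iterates; $\sqrt D\,W_{\max,\infty}$ always works. The set

$$
\mathcal B=\{W:\ \|W\|_\infty\le W_{\max,\infty},\ \ \|W^{(m)}\|\le W_{\max,2}\text{ for all }m\}
$$

is bounded, convex, and a product over layers. In particular, it contains every $V_k$ as well as every $W_k$.

### B. Iteration complexity

Let $C$ and $G$ be the network constants of Lemma 1 below. Let $L_f$ be any Lipschitz constant of $\nabla f$ on $\mathcal B$; the lemma shows that one exists. As the choice of learning rate requires, $\Delta$, $\sigma$ and $L_f$ are positive and finite. Convergence is measured by

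$$
E_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(W_k)\|^2 .
$$

**Theorem 1 (Iteration complexity of Analog-SGD-AP).** *Let Assumptions 1–5 hold, let $K\ge1$, and take $\alpha=\sqrt{\Delta/(\sigma^2L_fK)}$. For any $u>0$ with $q:=(1+u)\rho^2<1$,*

$$
E_K\le\frac{4}{1-q}\sqrt{\frac{\Delta\sigma^2L_f}{K}}+\sigma^2\frac{q}{1-q}+\frac RK. \tag{3}
$$

*Here, with $\Gamma=(1+1/u)(1+\rho)^2C^2(M-1)^2$,*

$$
R=\begin{cases}\dfrac{2\Gamma\Delta}{(1-q)L_f}&\text{if }L_f\alpha+\Gamma\alpha^2\le\frac12,\\[2ex]
\dfrac{4G^2(L_f^2+\Gamma)\Delta}{\sigma^2L_f}&\text{otherwise.}\end{cases}
$$

**Remark 1 (Relation to [1]).** The first two terms of (3) are exactly those of [1, Theorem 2], where $q/(1-q)$ is called $S'$ and $q<1$ is implicit. The third term is $\mathcal O(M^2(1+1/u)/K)$, in place of $\mathcal O(M^3(1+1/u)/K)$. Both expressions suppress network constants.

The statement in [1] allows all $\alpha\le1/L_f$, while its proof imposes stronger restrictions. Those restrictions put $\alpha$ in our first case, where $R/K$ is no larger than the remainder obtained there, constants included (see the Appendix). Our second case covers the finitely many remaining values of $K$.

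### C. Proof of Theorem 1

**(Step I) Back-propagation is Lipschitz.**

**Lemma 1.** *There are finite constants $G$ and $C$ such that, for all $V,W,V',W'\in\mathcal B$,*

$$
\mathbb E\|H(V,W;\xi)\|^2\le G^2,
$$

$$
\mathbb E\|H(V,W;\xi)-H(V',W';\xi)\|^2\le C^2\big(\|V-V'\|+\|W-W'\|\big)^2 .
$$

*In particular, $\nabla f(W)=\mathbb EH(W,W;\xi)$ is Lipschitz on $\mathcal B$.*

*Proof.* Call a map of $(V,W)\in\mathcal B\times\mathcal B$ *tame* if it is bounded and Lipschitz, with constants independent of $\xi$. The input $x$ and the blocks of $V$ and $W$ are tame. A fixed Lipschitz function of a tame map is tame. So is a product of tame maps, because $PQ-P'Q'=(P-P')Q+P'(Q-Q')$. Hence every $x^{(m)}$, $z^{(m)}$ and $J^{(m)}$ is tame.

The one remaining factor in (1) is $e$, which is Lipschitz uniformly in $\xi$ by Assumption 4. Let $e_0$ be its value at $V=W_0$. Since $\mathcal B$ is bounded, $e/(1+\|e_0\|)$ is tame. By (1), so is $H/(1+\|e_0\|)$.

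It remains to check that $\mathbb E\|e_0\|^2<\infty$. A gradient step of size $1/L_{\ell,1}$ on $\ell(\cdot,y)$, taken from the network output at $W_0$, gives $f^*\le f(W_0;\xi)-\|e_0\|^2/(2L_{\ell,1})$. Thus $\mathbb E\|e_0\|^2\le2L_{\ell,1}\Delta$. ∎

**(Step II) One norm for the whole run.** For random sequences $b=(b_k)$ and $c=(c_k)$, define

$$
\langle b,c\rangle_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\langle b_k,c_k\rangle,\qquad \|b\|_K^2=\langle b,b\rangle_K .
$$

Write $a_k=\nabla f(W_k)$, $s_k=\nabla f(W_k;\xi_k)$ and $n_k=s_k-a_k$, so that $E_K=\|a\|_K^2$. The sample $\xi_k$ is independent of $(V_k,W_k)$. Conditioning on this pair, Assumption 1 gives

$$
\langle a,n\rangle_K=0,\qquad \|n\|_K\le\sigma,\qquad \|s\|_K^2\le E_K+\sigma^2, \tag{4}
$$

and Lemma 1 gives

$$
E_K\le G^2,\qquad \|h\|_K\le G,\qquad \|h-s\|_K\le C\|V-W\|_K. \tag{5}
$$

In particular, all norms below are finite.

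**(Step III) Error of the update.** Set $d_k=0$ for $k<0$, and let $P_j$ keep the blocks $m\le M-j$ and set the others to zero. By (2),

$$
V_k-W_k=\alpha\sum_{j=1}^{M-1}P_j\,d_{k-j}. \tag{6}
$$

Neither delaying a sequence nor zeroing blocks increases $\|\cdot\|_K$. Hence $\|V-W\|_K\le\alpha(M-1)\|d\|_K$.

Assumption 5 gives $\|d-h\|_K\le\rho\|h\|_K$. By the triangle inequality and (5),

$$
\|d-s\|_K\le\rho\|h\|_K+\|h-s\|_K\le\rho\|s\|_K+(1+\rho)C\|V-W\|_K .
$$

Square this using $(r+t)^2\le(1+u)r^2+(1+1/u)t^2$. With (4), we obtain

$$
\|d-s\|_K^2\le q(E_K+\sigma^2)+\Gamma\alpha^2\|d\|_K^2. \tag{7}
$$

**(Step IV) Descent.** Smoothness on the convex set $\mathcal B$ gives

$$
f(W_{k+1})\le f(W_k)-\alpha\langle a_k,d_k\rangle+\tfrac12L_f\alpha^2\|d_k\|^2 .
$$

Sum over $k$, take expectations, and use $f\ge f^*$:

$$
2\langle a,d\rangle_K\le\frac{2\Delta}{\alpha K}+L_f\alpha\|d\|_K^2. \tag{8}
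$$

Since $d-s=(d-n)-a$ and $\langle a,n\rangle_K=0$, expanding the square gives

$$
E_K+\|d-n\|_K^2=2\langle a,d\rangle_K+\|d-s\|_K^2 .
$$

Insert (7) and (8), and put $\theta=L_f\alpha+\Gamma\alpha^2$:

$$
(1-q)E_K+\|d-n\|_K^2\le\frac{2\Delta}{\alpha K}+q\sigma^2+\theta\|d\|_K^2. \tag{9}
$$

If $\theta\le\frac12$, then

$$
\theta\|d\|_K^2\le2\theta\|d-n\|_K^2+2\theta\|n\|_K^2\le\|d-n\|_K^2+2\theta\sigma^2 ,
$$

so (9) becomes

$$
(1-q)E_K\le\frac{2\Delta}{\alpha K}+2L_f\alpha\sigma^2+q\sigma^2+2\Gamma\alpha^2\sigma^2 .
$$

For the chosen $\alpha$, the first two terms on the right each equal $2\sqrt{\Delta\sigma^2L_f/K}$, and the last equals $2\Gamma\Delta/(L_fK)$. This is (3).

If $\theta>\frac12$, then $1<2L_f\alpha+2\Gamma\alpha^2\le\frac12+2(L_f^2+\Gamma)\alpha^2$. By (5),

$$
E_K\le G^2\le4G^2(L_f^2+\Gamma)\alpha^2=R/K,
$$

which again gives (3). ∎

**Remark 2 (Linear dependence on the delay).** For $M\ge2$, the value of $R$ in the first case can be divided by $M-1$, by separating the noise as in [7]. Write $d=(d-n)+n$ in (6). The terms $P_jn_{k-j}$ are orthogonal martingale differences, so

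$$
\|V-W\|_K\le\alpha(M-1)\|d-n\|_K+\alpha\sqrt{M-1}\,\sigma .
$$

The last term of (7) may therefore be replaced by $2\Gamma\alpha^2\big(\|d-n\|_K^2+\sigma^2/(M-1)\big)$. Step IV absorbs $\|d-n\|_K^2$ as before.

### D. Sample and wall-clock complexity

**Corollary 1.** *Let $\bar R$ be the larger of the two values of $R$. Then $E_K\le\sigma^2q/(1-q)+\varepsilon$ whenever*

$$
K\ge\frac{64\Delta\sigma^2L_f}{(1-q)^2\varepsilon^2}+\frac{2\bar R}{\varepsilon}.
$$

*Proof.* The first and third terms of (3) are each at most $\varepsilon/2$. ∎

An iteration consumes one sample and, in a full and balanced pipeline, two clock cycles. This recovers the $\mathcal O(\sigma^2\varepsilon^{-2}+\varepsilon^{-1})$ sample and wall-clock complexities of [1].

## IV. Conclusions and Limitations

The convergence theorem for Analog-SGD-AP follows from one Lipschitz lemma and one identity on trajectories. In (9), curvature and staleness are both multiples of $\|d\|_K^2$, so a single inequality absorbs them together.

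The limitations of the model in [1] remain. Bounded saturation is assumed, activations must be smooth, and the bounds on the network constants can grow exponentially with depth.

## References

[1] Z. Wu, Q. Xiao, T. Gokmen, H. Tsai, K. El Maghraoui, and T. Chen, "On the convergence theory of pipeline gradient-based analog in-memory training," arXiv:2410.15155.

[2] T. Gokmen and W. Haensch, "Algorithm for training neural networks on resistive device arrays," *Frontiers in Neuroscience*, vol. 14, 2020.

[3] Z. Wu, T. Gokmen, M. J. Rasch, and T. Chen, "Towards exact gradient-based training on analog in-memory computing," *NeurIPS*, 2024.

[4] Z. Wu, Q. Xiao, T. Gokmen, O. Fagbohungbe, and T. Chen, "Analog in-memory training on general non-ideal resistive elements: The impact of response functions," *NeurIPS*, 2025.

[5] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051.

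[6] B. Yang, J. Zhang, J. Li, C. Ré, C. R. Aberger, and C. De Sa, "PipeMare: Asynchronous pipeline parallel DNN training," arXiv:1910.05124.

[7] X. Lian, Y. Huang, Y. Li, and J. Liu, "Asynchronous parallel stochastic gradient for nonconvex optimization," *NIPS*, 2015.

[8] B. Hu and L. Lessard, "Control interpretations for first-order optimization methods," arXiv:1703.01670.

[9] B. Kong, H. Zhang, and K. Yuan, "On the convergence of stochastic gradient descent with perturbed forward-backward passes," arXiv:2602.20646.

[10] D. Lee and N. Lee, "FRESCO: A novel consistency control for asynchronous pipeline parallel training," arXiv:2611.11238.

[11] I. Ilin and P. Richtárik, "Demystifying pipeline parallelism: First theory for PipeDream," arXiv:2606.03498.

[12] L. Chen, H. Wu, and W. Yu, "AMDP: Asynchronous multi-directional pipeline parallelism for large-scale models training," arXiv:2605.29664.

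## Appendix: Size of the Network Constants

The proof of Theorem 1 does not use this appendix. Its purpose is to verify the comparison in Remark 1.

**Explicit values.** Let $\kappa=\max\{1,L_{g,0}W_{\max,2}\}$, $\Lambda(\xi)=\sup_{V\in\mathcal B}\|e\|$ and $L_{\ell,0}=(\mathbb E\Lambda^2)^{1/2}$. The last quantity is finite by the proof of Lemma 1; in [1], the same symbol denotes a uniform bound on the loss gradient.

Each layer is $\kappa$-Lipschitz and fixes $0$, so $\|x^{(m)}\|\le\kappa^{m-1}$. Each $J^{(j)}$ has operator norm at most $L_{g,0}$. By (1), we may take $G=\sqrt M\,L_{\ell,0}L_{g,0}\kappa^{M-1}$.

Now move one block of $V$ or $W$ by a distance $t$ within $\mathcal B$. Each $z^{(j)}$ moves by at most $\kappa^{j-1}t$. Replace the factors of (1) one at a time, using these bounds:

| Factor | Its change | Product of the other factors |
|---|---|---|
| $e$ | $L_{\ell,1}L_{g,0}\kappa^{M-1}t$ | $L_{g,0}\kappa^{M-1}$ |
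| $J^{(j)}$, $m\le j\le M$ | $L_{g,1}\kappa^{j-1}t$ | $\Lambda\kappa^{M-1}$ |
| $x^{(m)}$, $m\ge2$ | $L_{g,0}\kappa^{m-2}t$ | $\Lambda L_{g,0}\kappa^{M-m}$ |
| the moved block of $W$ | $t$ | $\Lambda L_{g,0}^2\kappa^{M-2}$ |

The first three rows apply when $V$ moves, and only the last applies when $W$ moves. In either case, the root mean square change of $H^{(m)}$ is at most $c_mt$, where

$$
c_m=\kappa^{M-1}\Big(L_{\ell,1}L_{g,0}^2\kappa^{M-1}+L_{\ell,0}L_{g,1}\sum_{j=m}^{M}\kappa^{j-1}+L_{\ell,0}L_{g,0}^2\Big).
$$

Changing the blocks one at a time and applying Cauchy–Schwarz shows that Lemma 1 holds with $C^2=M\sum_mc_m^2$.

**Comparison with [1].** The signal bound $\|x^{(m)}\|\le(L_{g,0}W_{\max,2})^m$ in [1] presupposes $L_{g,0}W_{\max,2}\ge1$, as the case $m=1$ shows. Then $\kappa=L_{g,0}W_{\max,2}$, and the constant used there is $C_f^2=M^2\sum_m(C_f^{(m)})^2$, with

$$
C_f^{(m)}=\kappa^{M-1}\Big(L_{\ell,1}L_{g,0}^2\kappa^{M+1}+L_{\ell,0}L_{g,1}\Big(\kappa^{M+1}+\sum_{j=m}^{M-1}\kappa^{j}\Big)+L_{\ell,0}L_{g,0}^2\Big).
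$$

Term by term, $c_m\le C_f^{(m)}$, so $C^2\le C_f^2/M$.

The proof in [1] requires

$$
\alpha\le\frac1{4L_f},\qquad \alpha\le\frac{1}{2\sqrt{1+1/u}\,(1+\rho)C_fM}.
$$

These give $L_f\alpha\le\frac14$ and $\Gamma\alpha^2\le\frac14$, so the first case of Theorem 1 applies. The remainder obtained in [1] is

$$
\frac{(1+1/u)(1+\rho)^4C_f^2M^3\Delta}{(1-q)L_fK},
$$

and $R/K$ is at most $2(M-1)^2/M^4<1$ times this quantity.
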